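\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{\Large\bf Randomization is necessary and sufficient to beat the $1/k$ oracle rate of inequality constrained smooth convex optimization in general Bregman geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
{\bf Abstract.}
We study the minimization of an $L$-smooth convex function under $m$ convex, $L$-smooth and $G$-Lipschitz inequality constraints, scaled so that a Lagrange multiplier has $\ell_1$-norm at most one. The norm is arbitrary, and the known compact convex domain carries a $1$-strongly convex distance-generating function of range at most $R^2$. We count only oracle calls. A call returns the function values, one Jacobian--vector product and one gradient of the Lagrangian. We construct a randomized method that, in every such geometry, reaches objective error and constraint violation $\eps$ with $\widetilde O(1+\sqrt{LR^2/\eps}+(GR/\eps)^{2/3})$ calls, with high probability and independently of the dimension. We then construct geometries in which every deterministic method needs $\Omega(GR/\eps)$ calls, even for $O(GR/\eps)$ affine constraints. Finally, we show that the randomized bound is optimal up to logarithmic factors when the dimension and $m$ are large enough. Thus, in the worst case over geometries, the optimal rate is $k^{-1}$ without randomization and $k^{-3/2}$ with it, up to logarithms.
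\\ \ \\
{\bf Key Words:} Inequality constrained convex optimization; Distance-generating function; Accelerated method; Randomized algorithm; Oracle complexity.
\end{minipage}
\end{center}

\section{Introduction}

Large optimization models are usually solved by first-order methods. For smooth convex minimization over a simple set, Nesterov's method \cite{N83} has the optimal rate $O(1/k^2)$. Su et al. \cite{SBC} described it by a differential equation, and Wibisono et al. \cite{WWJ} derived such equations from a Bregman Lagrangian. This theory asks very little of the domain: one strongly convex distance-generating function $h$ suffices.

Liu et al. \cite{LHLL} brought inequality constraints into this framework. They combined a general $h$ with a logarithmic barrier and proposed a dynamical system, an implicit discretization that is fast but hard to carry out, and slower explicit ones. An explicit step evaluates the constraints and one weighted sum of gradients. Their work leads to the following question: how fast can a method built from such operations converge, if all we know about the geometry is a strongly convex $h$?

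The classical answer is $O(1/k)$ for the objective error and the constraint violation. It is obtained by the smoothing technique of Nesterov \cite{N05}; see also Nemirovski \cite{Nem04} and Beck and Teboulle \cite{BT}. Ouyang and Xu \cite{OX} proved a lower bound of the same order in terms of the spectral norm of the constraint matrix. Zhang and Lan \cite{ZL} and Lezane et al. \cite{LLK} obtained $O(1/k^2)$ rates, using the entire Jacobian at every step.

When each constraint has its own Lipschitz bound, $1/k$ need not be the limit. Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2} broke it for matrix games. Their latest deterministic methods use $\widetilde O(\eps^{-2/3})$ matrix--vector products when the domain is a Euclidean ball or a simplex, which matches the deterministic lower bound of Kornowski and Shamir \cite{KS}. These methods learn the matrix in local Frobenius norms specific to the two domains. To our knowledge, it was not known whether the improvement, like Nesterov's acceleration, is available for every $h$.

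We answer this question for the inequality constrained convex optimization problem
\begin{equation}\label{P}
f^*=\min_{x\in\X}f(x)\quad\mbox{s.t.}\quad g_i(x)\le0,\ \ i\in I:=\{1,\dots,m\}.
\end{equation}
The data are smooth and convex, a bound on a multiplier is known, and only oracle calls are counted; Section 2 gives the precise model. Our contributions are as follows.
\begin{itemize}
\item For every norm and every $h$, a randomized method finds an $\eps$-solution with $\widetilde O(1+\sqrt{LR^2/\eps}+(GR/\eps)^{2/3})$ calls (Theorem \ref{thm:upper}). The constraints may be nonlinear, and the hidden logarithms do not involve the dimension.
\item No deterministic method has this guarantee. For each $T$ there is a geometry, of very large dimension, in which $T$ deterministic calls leave a violation of at least $GR/(12(T+1))$ on some system of $8(T+1)$ affine constraints (Theorem \ref{thm:det}). So the rate of \cite{KOS2} cannot be extended deterministically to all distance-generating functions.
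\item The first bound is optimal among randomized methods up to logarithms, already on a Euclidean ball whose dimension, like $m$, is proportional to the number of calls (Theorem \ref{thm:rand}).
\end{itemize}
Randomization is known to help for finite sums when a call sees only one summand \cite{WS}. Here it gives a polynomial gain although every call involves all the constraints.

We use several earlier ideas. The outer scheme combines non-Euclidean and accelerated level methods \cite{BN,Lan} with the stability of exponential weights on small balls, exploited in \cite{CJJS}. Controlling the total movement of the weights, so that information can be reused, is central to \cite{KOS2}; we do this by the Rademacher--Menshov argument. The inner iteration is of Newton sketch type \cite{PW}. Random rounding, as in replicable learning \cite{ILPS}, lets one sample of constraints serve a whole trajectory.

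Section 2 fixes the model. Section 3 analyzes an implicit accelerated scheme, and Section 4 implements it by sampling constraints. Section 5 proves the lower bounds, and Section 6 concludes.

\section{Preliminaries}

Let $\|\cdot\|$ be a norm on $\R^n$ with dual norm $\|\cdot\|_*$. A function $W$ is $\rho$-strongly convex if
$$W(tu+(1-t)v)\le tW(u)+(1-t)W(v)-\tfrac\rho2t(1-t)\|u-v\|^2,\qquad t\in[0,1].$$
If such a function attains its minimum over a convex set $C$ at $z$, then
\begin{equation}\label{growth}
W(u)\ge W(z)+\tfrac\rho2\|u-z\|^2,\qquad u\in C.
\end{equation}
A \emph{geometry of radius $R$} consists of a norm, a compact convex set $\X\subset\R^n$ and a continuous $1$-strongly convex function $h:\X\to\R$ with $\max h-\min h\le R^2$. Taking $t=1/2$ shows that the diameter of $\X$ is at most $\sqrt8R\le3R$.

For differentiable $\phi$, put $V_\phi(u,v)=\phi(u)-\phi(v)-\ip{\nabla\phi(v)}{u-v}$. If $\phi$ is convex and $L$-smooth on $\R^n$, meaning that $\nabla\phi$ is $L$-Lipschitz, then
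\begin{equation}\label{smooth}
\tfrac1{2L}\|\nabla\phi(u)-\nabla\phi(v)\|_*^2\le V_\phi(u,v)\le\tfrac L2\|u-v\|^2.
\end{equation}
We write $g=(g_1,\dots,g_m)$ and denote its Jacobian by $J$.

\begin{assumption}\label{A}\normalfont
A geometry of radius $R>0$ and constants $L,G>0$ are given, and
\begin{itemize}
\item[(i)] $f$ and all $g_i$ are convex and $L$-smooth on $\R^n$;
\item[(ii)] $\|\nabla g_i(x)\|_*\le G$ for $x\in\X$ and $i\in I$;
\item[(iii)] (\ref{P}) has a solution $x^*$, and some $\lambda^*\ge0$ with $\|\lambda^*\|_1\le1$ satisfies $f(x)+\ip{\lambda^*}{g(x)}\ge f^*$ on $\X$.
\end{itemize}
\end{assumption}

The bound in (iii) is a normalization. If a multiplier has $\ell_1$-norm at most $\Lambda$, we multiply the constraints by $\Lambda$. A strictly feasible point $\bar x$ gives $\Lambda\le(f(\bar x)-f^*)/\min_i(-g_i(\bar x))$.

An \emph{$\eps$-solution} is a point $x\in\X$ with $f(x)-f^*\le\eps$ and $\max_ig_i(x)\le\eps$. One \emph{oracle call} at $(x,d,\lambda)\in\R^n\times\R^n\times\R^m$ returns
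$$f(x),\qquad g(x),\qquad J(x)d,\qquad \nabla f(x)+J(x)^\top\lambda.$$
This corresponds to one forward and one reverse pass of automatic differentiation. A method knows the geometry, $m$, $L$ and $G$. Computations that do not use the oracle are free and exact.

\begin{remark}\label{rem:nest}\normalfont
It is known that $O(1+\sqrt{LR^2/\eps}+GR\sqrt{\log(m+1)}/\eps)$ deterministic calls suffice. Take $\mu=\eps/(2\log(m+1))$. The function $f+\mu\log(1+\sum_ie^{2g_i/\mu})$ is $L'$-smooth on $\X$ with $L'=3L+4G^2/\mu$. It exceeds the exact penalty $f+2\max_i[g_i]_+$ by an amount between $0$ and $\eps/2$. The method of \cite{N05} minimizes it with error $O(L'R^2/k^2)$ in $k$ steps.
\end{remark}

We need one probabilistic inequality. Let $Y$ be a nonnegative constant plus a sum of independent Bernoulli variables. Markov's inequality for $e^{Y}$ and $e^{-Y}$ gives
\begin{equation}\label{chern}
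\mathbb P(Y>2\mathbb EY+t)\le e^{-t},\qquad \mathbb P(\mathbb EY>2Y+2t)\le e^{-t}.
\end{equation}

\section{An Implicit Accelerated Scheme}

In this section and the next, Assumption \ref{A} holds. We first analyze a scheme in which one step is implicit. Besides its convergence, we prove two properties of its trajectory that make sampling possible.

\subsection{The penalty function and the parameters}

Fix $\eps>0$ and a failure probability $\theta\in(0,1/2)$. Let
\begin{equation}\label{ell}
\ell=\Big\lceil C_0\log\Big(\frac{2m}{\theta}\Big(1+\frac{GR+LR^2}{\eps}\Big)\Big)\Big\rceil,
\end{equation}
where $C_0$ is a large absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. We may therefore assume that $\ell$ exceeds any absolute constant that occurs.

The method runs in stages. The first has parameter $\mu=\eps+3GR+4LR^2$. Each later stage divides $\mu$ by $1+1/\ell$, and the last stage is the first one with $\mu\le\eps/\ell$. In a stage we put
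$$N=\Big\lceil\ell^2\Big(1+\Big(\frac{GR}\mu\Big)^{2/3}+\Big(\frac{LR^2}\mu\Big)^{1/2}\Big)\Big\rceil,\quad \tau=\frac1N,\quad\delta=\frac R{\sqrt N},\quad\rho=\frac\mu{R^2}.$$
With $\alpha=G\tau\delta/\mu$ and $\beta=L\tau^2R^2/\mu$, we have
\begin{equation}\label{par}
\alpha\le\ell^{-3},\quad\beta\le\ell^{-4},\quad\tau\le\ell^{-2},\quad
\rho\delta^2=\tau\mu,\quad\frac{\tau^3G^2}\mu=\alpha^2\rho,\quad L\tau^2=\beta\rho.
\end{equation}
Always $\mu\ge\eps/(2\ell)$. Hence, for large $C_0$, there are at most $\ell^2$ stages and
\begin{equation}\label{size}
\max\{2m+1,\ N,\ 1/\theta\}\le e^{\ell/100}.
\end{equation}

We use the exponential penalty
$$E(s)=\frac\mu m\sum_{i\in I}e^{s_i/\mu},\qquad\Phi(x)=f(x)+E(g(x)).$$
Note that $\Phi(x^*)\le f^*+\mu$. A \emph{column} is a triple $(y,t,s)$ with $y\in\X$, $t\ge f(y)$ and $s\ge g(y)$. Its \emph{value} is $t+E(s)\ge\Phi(y)$, and its \emph{weight vector} is $\nabla E(s)$. Convex combinations of columns are columns.

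\begin{lemma}\label{lem:col}\normalfont
Every column has value at least $f^*-\mu\log m$. If its value is at most $f^*+a\mu$, then
$$\|\nabla E(s)\|_1\le2(a+\log m),\qquad\max_is_i\le\mu(a+2\log m).$$
\end{lemma}
Proof. Let $P=\|\nabla E(s)\|_1$. Then $E(s)=\mu P$ and $e^{s_i/\mu}\le mP$, so $[s_i]_+\le\mu(\log m+P/2)$. By Assumption \ref{A}(iii), $t\ge f^*-\max_i[s_i]_+$. Hence $t+E(s)\ge f^*-\mu\log m+\mu P/2$, and all claims follow.\hfill$\Box$

\subsection{Convergence of one stage}

A stage starts from a point $y_0\in\X$ with
\begin{equation}\label{start}
\Phi(y_0)\le f^*+\ell\mu.
\end{equation}
It maintains a list of columns and a set $C\subseteq\X$. To \emph{store} $x$ is to add $(x,f(x),g(x))$ to the list. To \emph{cut} by an affine inequality is to intersect $C$ with its solution set. Ties are broken by fixed rules.

\begin{algorithm}[ht]
\caption{Implicit Accelerated Scheme (one stage)}
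\begin{algorithmic}
\STATE \textbf{Initialization:} Store $y_0$, set $C=\X$, and take $\zeta_0,\zeta_1,\ldots\in[0,1]$.
\STATE \textbf{For} $k=0,1,\dots$ \textbf{do}
\STATE \textbf{Step 1:} Let $(y_k,t_k,s_k)$ have the least value $\varphi_k$ in the convex hull of the stored columns, and let $p_k=\nabla E(s_k)$. If $C=\emptyset$, \textbf{return} $y_k$. Otherwise set
$$z_k=\arg\min_Ch,\qquad U_k=\{u\in C:h(u)\le h(z_k)+\delta^2\}.$$
\STATE \textbf{Step 2:} If $g_i(z_k)>2G\delta$ for some $i$, cut by $g_i(z_k)+\ip{\nabla g_i(z_k)}{u-z_k}\le0$ and go to the next $k$.
\STATE \textbf{Step 3:} Set $w_k=(1-\tau)y_k+\tau y_0$. If $\Phi(w_k)\le\varphi_k-\tau\mu$, store $w_k$ and go to the next $k$.
\STATE \textbf{Step 4:} Set $x_k=(1-\tau)y_k+\tau z_k$ and
$$b(u)=g(x_k)+\tau J(x_k)(u-z_k),\quad Q(u)=\tau\ip{\nabla f(x_k)}{u}+E(b(u)).$$
Compute $u^*=\arg\min_{U_k}(Q+\rho h)$.
\STATE \textbf{Step 5:} Set $r_i=\tau^2\mu\lfloor b_i(u^*)/(\tau^2\mu)+\zeta_k\rfloor$ for $i\in I$, and
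$$\lambda=\nabla E(r),\qquad v=\nabla f(x_k)+J(x_k)^\top\lambda,$$
$$\tilde u=\arg\min_{u\in U_k}\{\tau\ip vu+\rho h(u)\},\qquad x_k^+=(1-\tau)y_k+\tau\tilde u,$$
$$\mathcal A_k(u)=f(x_k)+E(r)+\ip\lambda{g(x_k)-r}+\ip v{u-x_k}.$$
\STATE \textbf{Step 6:} If $\Phi(x_k^+)\le\varphi_k-\tau\mu$, store $x_k^+$. Otherwise cut by $\mathcal A_k(u)\le\varphi_k-3\mu$.
\STATE \textbf{end}
\end{algorithmic}
\end{algorithm}

Only the computation of $u^*$ is implicit; the rest of an iteration takes $O(1)$ calls. The later steps depend on $u^*$ only through the rounded vector $r\in\R^m$. The values $\varphi_k$ are nonincreasing, so (\ref{start}) and Lemma \ref{lem:col} give
\begin{equation}\label{basic}
\|p_k\|_1\le3\ell,\qquad\varphi_0-\varphi_k\le2\ell\mu.
\end{equation}
By (\ref{growth}), every $u\in U_k$ satisfies
\begin{equation}\label{ball}
\|u-z_k\|\le\sqrt2\,\delta,\qquad\|b(u)-g(x_k)\|_\infty\le2\alpha\mu.
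\end{equation}

For an iteration that reaches Step 4, put $\omega_k=\nabla E(g(x_k))$. Put also $a_i=\nabla g_i(y_0)$. The next lemma shows that these fixed vectors approximate the current gradients in the mean square with weights $\omega_k$.

\begin{lemma}\label{lem:drift}\normalfont
If iteration $k$ reaches Step 4, then $\omega_{k,i}\le2(p_{k,i}+\tau/m)$ for all $i$, $\|\omega_k\|_1\le7\ell$, and
\begin{equation}\label{drift}
\frac{\tau^2}\mu\sum_{i\in I}\omega_{k,i}\|\nabla g_i(x_k)-a_i\|_*^2=O(\rho/\ell^3).
\end{equation}
\end{lemma}
Proof. Step 2 made no cut, so convexity gives $g_i(x_k)\le(1-\tau)s_{k,i}+2\alpha\mu$. Thus
$$m\omega_{k,i}\le e^{2\alpha}(mp_{k,i})^{1-\tau}\le e^{2\alpha}\tau^{-\tau}\max\{mp_{k,i},\tau\}\le2(mp_{k,i}+\tau).$$
With (\ref{basic}), this proves the first two claims.

Let $\Delta_i=\|\nabla g_i(y_k)-a_i\|_*\le2G$ and $\kappa_i=\tau\Delta_i^2/(4L\mu)$. Apply the left inequality of (\ref{smooth}) to $(y_k,w_k)$ and $(y_0,w_k)$, and add with weights $1-\tau$ and $\tau$. Since $(1-\tau)A^2+\tau B^2\ge\tau(1-\tau)(A+B)^2$ for real $A,B$, we get
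$$g_i(w_k)\le(1-\tau)s_{k,i}+\tau s_{0,i}-\mu\kappa_i.$$
Hence $e^{g_i(w_k)/\mu}\le(1-\tau)e^{-\kappa_i}e^{s_{k,i}/\mu}+\tau e^{s_{0,i}/\mu}$, and so
$$\Phi(w_k)\le(1-\tau)\varphi_k+\tau\varphi_0-(1-\tau)\mu\sum_ip_{k,i}(1-e^{-\kappa_i}).$$
The test in Step 3 failed, so (\ref{basic}) yields $\sum_ip_{k,i}\min\{1,\kappa_i\}=O(\tau\ell)$. As $\Delta_i^2\le(4G^2+4L\mu/\tau)\min\{1,\kappa_i\}$, it follows that
$$\sum_ip_{k,i}\Delta_i^2=O(\ell(\tau G^2+L\mu)).$$
By the first claim, the same estimate holds with $\omega_k$ in place of $p_k$. Moreover, $\|\nabla g_i(x_k)-\nabla g_i(y_k)\|_*^2\le(3L\tau R)^2=9\beta L\mu$. By (\ref{par}), the left side of (\ref{drift}) is therefore $O(\ell(\alpha^2+\beta)\rho)=O(\rho/\ell^3)$.\hfill$\Box$

\begin{lemma}\label{lem:cert}\normalfont
In Step 5 we have $\mathcal A_k\le\Phi$ on $\X$, and
$$\Phi(x_k^+)\le\mathcal A_k((1-\tau)y_k+\tau u)+2\tau\mu,\qquad u\in U_k.$$
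\end{lemma}
Proof. The first claim follows from $\lambda\ge0$ and the convexity of $E$, $f$ and the $g_i$.

Let $\bar\lambda=\nabla E(b(u^*))$. By (\ref{ball}) and $\|r-b(u^*)\|_\infty\le\tau^2\mu$,
$$\|\bar\lambda\|_1\le8\ell,\qquad\|\lambda\|_1\le9\ell,\qquad\|\lambda-\bar\lambda\|_1\le16\ell\tau^2.$$
The optimality condition in Step 4 is
\begin{equation}\label{opt}
\ip{\nabla Q(u^*)}{u-u^*}+\rho(h(u)-h(u^*))\ge0,\qquad u\in U_k.
\end{equation}
It says that $u^*$ solves the problem defining $\tilde u$, with $\bar\lambda$ in place of $\lambda$. Adding (\ref{growth}) for the two problems gives $\|\tilde u-u^*\|\le\tau G\|\lambda-\bar\lambda\|_1/\rho$. Hence
$$\|b(\tilde u)-b(u^*)\|_\infty\le16\ell\tau^4G^2/\rho=16\ell\alpha^2\tau\mu\le\tau\mu.$$
Since $x_k^+-x_k=\tau(\tilde u-z_k)$, each of $V_f(x_k^+,x_k)$ and $V_{g_i}(x_k^+,x_k)$ lies in $[0,L\tau^2\delta^2]=[0,\beta\tau\mu]$. In particular, $\|g(x_k^+)-r\|_\infty\le2\tau\mu$. Using $e^t-1-t\le t^2$ for $|t|\le1$, we obtain
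\begin{align*}
\Phi(x_k^+)-\mathcal A_k(x_k^+)&=V_f(x_k^+,x_k)+\sum_i\lambda_iV_{g_i}(x_k^+,x_k)+V_E(g(x_k^+),r)\\
&\le(1+9\ell)\beta\tau\mu+36\ell\tau^2\mu\le\tau\mu.
\end{align*}
Finally, the definition of $\tilde u$ gives $\mathcal A_k(x_k^+)\le\mathcal A_k((1-\tau)y_k+\tau u)+\rho\delta^2$, and $\rho\delta^2=\tau\mu$.\hfill$\Box$

\begin{thm}\label{thm:stage}\normalfont
Suppose that Assumption \ref{A} and (\ref{start}) hold. For every choice of the $\zeta_k$, Algorithm 1 stops at an index $K\le3\ell N$ with $\Phi(y_K)\le f^*+4\mu$. Moreover,
\begin{equation}\label{env}
\sum_{i\in I}\max_k\omega_{k,i}\le11\ell^3,
\end{equation}
where $k$ ranges over the iterations that reach Step 4, and an empty maximum is zero.
\end{thm}
Proof. Each store lowers $\varphi_k$ by at least $\tau\mu$. By (\ref{basic}), at most $2\ell N$ iterations end with a store.

Every cut removes all of $U_k$. In Step 2, the surviving points are farther than $2\delta$ from $z_k$. In Step 6, Lemma \ref{lem:cert} and $\mathcal A_k(y_k)\le\varphi_k$ give
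$$\varphi_k-3\tau\mu<(1-\tau)\varphi_k+\tau\mathcal A_k(u),\qquad u\in U_k,$$
that is, $\mathcal A_k(u)>\varphi_k-3\mu$. So a cut either empties $C$ or raises $\min_Ch$ by more than $R^2/N$. There are thus at most $N$ cuts, and $K\le3\ell N$.

Some cut removes $x^*$, and it cannot be a cut of Step 2. At that iteration $\varphi_k-3\mu<\mathcal A_k(x^*)\le f^*+\mu$. Hence $\Phi(y_K)\le\varphi_K\le f^*+4\mu$.

To prove (\ref{env}), let $j<k\le K$. The column $(y_j,t_j,s_j)$ is admissible in Step 1 of iteration $k$, so $t_j-t_k+\ip{p_k}{s_j-s_k}\ge0$. Using $A-B-B\log(A/B)\ge(\sqrt A-\sqrt B)^2$ for $A,B>0$, we get
\begin{equation}\label{pyth}
\varphi_j-\varphi_k\ge V_E(s_j,s_k)\ge\mu\sum_i(\sqrt{p_{j,i}}-\sqrt{p_{k,i}})^2.
\end{equation}
Let $\mathcal D$ be the family of intervals $[c2^e,(c+1)2^e]\subseteq[0,K]$ with integers $c,e\ge0$. By (\ref{size}), they have at most $\ell$ different lengths, and each $[0,k]$ splits into at most $\ell$ of them. The Cauchy--Schwarz inequality gives
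$$\max_kp_{k,i}\le2p_{0,i}+2\ell\sum_{[j,j']\in\mathcal D}(\sqrt{p_{j,i}}-\sqrt{p_{j',i}})^2.$$
Sum over $i$. By (\ref{pyth}) and (\ref{basic}), the intervals of one length contribute at most $2\ell$ to the resulting double sum. Thus $\sum_i\max_kp_{k,i}\le6\ell+4\ell^3\le5\ell^3$, and Lemma \ref{lem:drift} gives (\ref{env}).\hfill$\Box$

\section{A Randomized Explicit Algorithm}

We now carry out Step 4 with $O(\ell)$ calls, apart from the cost of a sample of the vectors $a_i$. The sample is shared by all iterations of a stage, and (\ref{env}) bounds its size.

\subsection{Sampling the constraints}

Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]$. For a positive vector $\omega$, define
\begin{equation}\label{hat}
\pi_i=\min\{1,N\omega_i\},\qquad\hat\omega_i=\frac{\omega_i}{\pi_i}\mathbf 1[\xi_i\le\pi_i].
\end{equation}
The next lemma combines a covering argument in the spirit of Zhang \cite{Z} with a decomposition by magnitude, as in Haviv and Regev \cite{HR}. It uses nothing about the geometry except strong convexity.

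\begin{lemma}\label{lem:sample}\normalfont
Fix a positive $\omega$ with $\|\omega\|_1\le7\ell$, vectors with $\|a_i\|_*\le G$, and $w>0$. Let $W$ be continuous and $\rho$-strongly convex on a compact convex set $U$, with $\min_UW=0$. With probability at least $1-e^{-\ell}$, all $u,u'\in U$ with $W(u),W(u')\le w$ satisfy
$$\sum_i\hat\omega_i\ip{a_i}{u-u'}^2\le43\sum_i\omega_i\ip{a_i}{u-u'}^2+\frac{136\ell^2G^2w}{N\rho},$$
as well as the same inequality with $\omega$ and $\hat\omega$ interchanged.
\end{lemma}
Proof. We first build a cover. Given $\eta>0$ and $u$ with $W(u)\le w$, start from the set $U$ and repeat the following. Let $v$ minimize $W$ on the current set. If $\sigma\ip{a_i}{u-v}>\eta$ for some $i$ and some sign $\sigma$, intersect the set with $\{x:\sigma\ip{a_i}{x-v}\ge\eta\}$. Otherwise stop.

The point $u$ is never removed. Each intersection moves $v$ by at least $\eta/G$, so by (\ref{growth}) it raises $W(v)$ by at least $\rho\eta^2/(2G^2)$. Hence there are at most $2G^2w/(\rho\eta^2)$ intersections. The final point $v$ is determined by the list of pairs $(i,\sigma)$ and satisfies $\max_i|\ip{a_i}{u-v}|\le\eta$.

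Let $M^2=8G^2w/\rho$ and $c_i=\ip{a_i}{u-u'}$. Then $|c_i|\le M$ by (\ref{growth}). For $j=1,\dots,\ell$, put $\eta_j=2^{-j}M$. Apply the construction to $u$ and $u'$ with $\eta=\eta_j/8$. Each list has length at most $16\cdot4^j$. If $v,v'$ are the final points, set
$$S_j=\{i:|\ip{a_i}{v-v'}|>3\eta_j/4\}.$$
Then
$$\{i:|c_i|>\eta_j\}\subseteq S_j\subseteq\{i:|c_i|>\eta_j/2\},$$
and $S_j$ belongs to a nonrandom family of at most $(2m+1)^{32\cdot4^j}\le e^{4^j\ell}$ sets. By these inclusions, $B_i=\sum_j\eta_j^2\mathbf 1[i\in S_j]$ satisfies
\begin{equation}\label{layers}
B_i\le\tfrac{16}3c_i^2,\qquad c_i^2\le4B_i+\eta_\ell^2.
\end{equation}

Write $\omega(S)=\sum_{i\in S}\omega_i$. For fixed $S$, (\ref{chern}) applies to $Y=N\hat\omega(S)$, whose mean is $N\omega(S)$. Use it with $t=2\cdot4^j\ell$ for each set of the $j$th family, and with $t=8\ell$ for $S=I$. Outside an event of probability at most $e^{-\ell}$, we have $\|\hat\omega\|_1\le22\ell$ and, for all $j$ and all sets of the $j$th family,
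$$\hat\omega(S)\le2\omega(S)+4^{j+1}\ell/N,\qquad\omega(S)\le2\hat\omega(S)+4^{j+1}\ell/N.$$
Together with (\ref{layers}) and $N\le4^\ell$, this gives
$$\sum_i\hat\omega_ic_i^2\le8\sum_i\omega_iB_i+\frac{16M^2\ell^2}N+22\ell M^24^{-\ell}\le43\sum_i\omega_ic_i^2+\frac{17M^2\ell^2}N.$$
The same computation applies with $\omega$ and $\hat\omega$ interchanged.\hfill$\Box$

\subsection{Convergence of the randomized method}

In an iteration that reaches Step 4, form $\hat\omega$ from $\omega=\omega_k$ by (\ref{hat}), and put
$$H(d)=\frac{\tau^2}\mu\sum_i\omega_i\ip{\nabla g_i(x_k)}d^2,\qquad\hat H(d)=\frac{\tau^2}\mu\sum_i\hat\omega_i\ip{a_i}d^2.$$
The form $\hat H$ involves only the $a_i$ with $\xi_i\le\pi_i$. Once $\nabla f(y_0)$ is known, each $a_i$ costs one call at $y_0$. One value of $\nabla Q$ costs two calls at $x_k$.

\begin{algorithm}[ht]
\caption{Randomized Accelerated Method}
\begin{algorithmic}
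\STATE \textbf{Initialization:} Take $\bar x\in\X$ and $y\in\arg\min_{u\in\X}\ip{\nabla f(\bar x)}u$.
\STATE \textbf{For} each stage \textbf{do}
\STATE \textbf{Step 1:} Draw new independent uniform $\xi_1,\dots,\xi_m,\zeta_0,\zeta_1,\ldots\in[0,1]$.
\STATE \textbf{Step 2:} Run Algorithm 1 from $y_0=y$, replacing $u^*$ by $\hat u=u^{(10^6\ell)}$, where
\begin{align*}
u^{(0)}&=\arg\min_{u\in U_k}\{\ip{\nabla Q(z_k)}u+\rho h(u)\},\\
u^{(\nu+1)}&=\arg\min_{u\in U_k}\{\ip{\nabla Q(u^{(\nu)})}u+86\hat H(u-u^{(\nu)})+\rho h(u)\}.
\end{align*}
Request each $a_i$ when it is first needed, and keep it until the stage ends.
\STATE \textbf{Step 3:} Replace $y$ by the returned point.
\STATE \textbf{end}
\STATE \textbf{Return} $y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inner}\normalfont
Fix $y_0$ satisfying (\ref{start}), the numbers $\zeta_k$, and an iteration of Algorithm 1 that reaches Step 4. With probability at least $1-(4\ell+1)e^{-\ell}$ over $\xi$, the point $\hat u$ computed from the data of that iteration satisfies $\|b(\hat u)-b(u^*)\|_\infty\le4^{-\ell}\mu$.
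\end{lemma}
Proof. Write $U=U_k$, $F=Q+\rho h$ and $\Gamma=F-F(u^*)$. By (\ref{ball}), the Hessian form of $Q$ lies between $H/2$ and $2H$ on $U$. With (\ref{opt}), this gives
\begin{equation}\label{quad}
V_Q(u,u')\le H(u-u'),\qquad H(u-u^*)\le4V_Q(u,u^*)\le4\Gamma(u)
\end{equation}
for $u,u'\in U$. The definition of $u^{(0)}$ and the convexity of $Q$ imply
$$\Gamma(u^{(0)})\le V_Q(u^{(0)},z_k)\le28\ell\alpha^2\mu\le\mu.$$

Let $\gamma_j=2^{-j}\tau\mu$ for $0\le j\le4\ell$, and let $\gamma=\gamma_{4\ell}$. Apply Lemma \ref{lem:sample} with $W=\rho(h-h(z_k))$ and $w=\gamma_0$; this sublevel set is all of $U$. Apply it also with $W=\Gamma$ and $w=\gamma_j$ for $1\le j\le4\ell$. Assume that all $4\ell+1$ conclusions hold.

If $u,u'$ lie in the $j$th sublevel set, then $\|u-u'\|^2\le8\gamma_j/\rho$. After multiplication by $\tau^2/\mu$, the additive term of Lemma \ref{lem:sample} is $136\ell^2\alpha^2\gamma_j$. By (\ref{drift}), exchanging $a_i$ and $\nabla g_i(x_k)$ in the sum with weights $\omega$ costs a factor $2$ and an additive $O(\gamma_j/\ell^3)$. For given $u,u'\in U$, choose the largest admissible $j$. Then $\gamma_j\le2\max\{\Gamma(u),\Gamma(u')\}+\gamma$. Since $\ell$ is large, we conclude that
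\begin{equation}\label{two}
H(u-u')\le86\hat H(u-u')+e(u,u'),\qquad\hat H(u-u')\le86H(u-u')+e(u,u'),
\end{equation}
where $e(u,u')=(\Gamma(u)+\Gamma(u')+\gamma)/\ell$.

Let $u=u^{(\nu)}$ and $u^+=u^{(\nu+1)}$. Put $\sigma=10^{-5}$ and compare $u^+$ with $u+\sigma(u^*-u)$ in the problem that defines $u^+$. By (\ref{quad}), (\ref{two}) and convexity,
\begin{align*}
F(u^+)&\le Q(u)+\ip{\nabla Q(u)}{u^+-u}+86\hat H(u^+-u)+\rho h(u^+)+e(u,u^+)\\
&\le F(u)-\sigma\Gamma(u)+86\sigma^2\hat H(u^*-u)+e(u,u^+).
\end{align*}
The same estimates give $\hat H(u^*-u)\le345\Gamma(u)+\gamma$. Hence, for large $\ell$,
$$\Gamma(u^+)\le(1-5\cdot10^{-6})\Gamma(u)+10^{-6}\gamma.$$
Therefore $\Gamma(\hat u)\le e^{-5\ell}\mu+\gamma/5\le\gamma$. By (\ref{growth}), $\|\hat u-u^*\|\le\sqrt2\,\delta4^{-\ell}$. Multiplying by $\tau G$ and using $\sqrt2\alpha\le1$ proves the claim.\hfill$\Box$

Lemma \ref{lem:inner} needs the subproblem to be independent of $\xi$, although Algorithm 2 reuses $\xi$ throughout a stage. The rounding resolves this: with high probability, Algorithm 2 follows the trajectory of Algorithm 1 exactly.

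\begin{thm}\label{thm:upper}\normalfont
Suppose that Assumption \ref{A} holds, and let $\eps>0$, $\theta\in(0,1/2)$ and $\ell$ be as in (\ref{ell}). With probability at least $1-\theta$, Algorithm 2 returns an $\eps$-solution of (\ref{P}) after
$$O\Big(\ell^7\Big(1+\sqrt{\frac{LR^2}\eps}+\Big(\frac{GR}\eps\Big)^{2/3}\Big)\Big)$$
oracle calls.
\end{thm}
Proof. Condition on the start of a stage, and suppose that (\ref{start}) holds. Consider the run of Algorithm 1 with the exact points $u^*$ and the drawn numbers $\zeta_k$. This run does not depend on $\xi$. In terms of this run, call the stage good if:
\begin{itemize}
\item[(a)] the conclusion of Lemma \ref{lem:inner} holds at each Step 4;
\item[(b)] at each Step 5, every number $b_i(u^*)/(\tau^2\mu)+\zeta_k$ is farther than $N^24^{-\ell}$ from the integers;
\item[(c)] at most $23\ell^3N$ indices satisfy $\xi_i\le N\max_k\omega_{k,i}$.
\end{itemize}
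Conditioning on $\zeta$ shows that (a) fails with probability at most $3\ell N(4\ell+1)e^{-\ell}$. By (\ref{env}) and (\ref{chern}), it also shows that (c) fails with probability at most $e^{-\ell}$. At iteration $k$, the vector $b(u^*)$ depends only on $\zeta_0,\dots,\zeta_{k-1}$. So (b) fails at that iteration with probability at most $2mN^24^{-\ell}\le e^{-\ell}$. By (\ref{size}), the stage is good with probability at least $1-\theta/\ell^2$.

In a good stage, (a) and (b) imply that $b(\hat u)$ and $b(u^*)$ are rounded to the same vector $r$. By induction on $k$, the two algorithms store the same columns and make the same cuts. By Theorem \ref{thm:stage} and (c), the stage takes $O(\ell^3N)$ calls and returns $y$ with $\Phi(y)\le f^*+4\mu$. Lemma \ref{lem:col} then gives
\begin{equation}\label{end}
f(y)\le f^*+4\mu,\qquad\max_ig_i(y)\le\ell\mu,\qquad\frac1m\sum_ie^{g_i(y)/\mu}\le\frac\ell{10}.
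\end{equation}
For the next parameter $\mu'=\mu/(1+1/\ell)$, we have $e^{g_i(y)/\mu'}\le e\cdot e^{g_i(y)/\mu}$. The new penalty value is thus at most $f^*+4\mu+e\ell\mu'/10\le f^*+\ell\mu'$, and (\ref{start}) holds again.

The initial point satisfies $f(y)\le f^*+4LR^2$ by (\ref{smooth}), and $g_i(y)\le3GR$. So (\ref{start}) also holds in the first stage. Hence all stages are good with probability at least $1-\theta$. In that case, (\ref{end}) for the last stage shows that the output is an $\eps$-solution.

Finally, there are at most $\ell^2$ stages, and the parameters $\mu\ge\eps/(2\ell)$ form a geometric sequence with ratio $(1+1/\ell)^{-1}$. The sum of $N$ over the stages is therefore $O(\ell^4(1+\sqrt{LR^2/\eps}+(GR/\eps)^{2/3}))$.\hfill$\Box$

\begin{remark}\normalfont
Stopping the method when this budget is used up makes the bound on the calls hold surely. We have not optimized the constants or the power of $\ell$.
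\end{remark}

\begin{remark}\normalfont
Suppose that the norm is Euclidean and that $f$ is $m_f$-strongly convex, as in \cite{LHLL}. By (\ref{growth}) for the Lagrangian, an $\eps$-solution satisfies $\|x-x^*\|_2^2\le4\eps/m_f$. Given $c$ with $\|c-x^*\|_2\le r$, apply Theorem \ref{thm:upper} on $\{x\in\X:\|x-c\|_2\le r\}$ with $h=\frac12\|\cdot-c\|_2^2$ and $\eps=m_fr^2/16$. This halves the distance bound. By restarting, distance $r$ is reached with high probability in $\widetilde O(\sqrt{L/m_f}+(G/(m_fr))^{2/3})$ calls. The distance after $k$ calls is thus $\widetilde O(k^{-3/2})$, compared with the rate $O(1/k)$ stated for the explicit accelerated method of \cite{LHLL}.
\end{remark}

\section{Lower Complexity Bounds}

\subsection{Deterministic methods}

We use a resisting oracle, as in \cite{Nem92,KS}, and hide the solution along a branch of a tree. The norm is related to that of the James tree space \cite{J}. The function $h$ is dilated along the tree, as in Hoda et al. \cite{HGPS}, with a kernel whose range does not grow with the number of children.

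Fix an integer $D\ge2$. Take the rooted tree of depth $D$ in which every inner node has $M=100D^5$ children. Index the coordinates of $\R^n$ by the nodes other than the root $o$, and let $v^-$ denote the parent of $v$. We set $x_o=1$ for points and $d_o=0$ for directions. Let $\X$ be the set of $x\ge0$ whose value at each inner node is the sum of the values at its children. Define
$$|d|=\max_{o=v_0,v_1,\dots,v_D}\sum_{k=1}^D|d_{v_{k-1}}-d_{v_k}|,\qquad\|d\|=\max\{|d|,\|d\|_2\},$$
where the maximum is over branches. With $\psi(t)=t+(1-t)\log(1-t)$, put
$$h_0(x)=\sum_{v\ne o}x_{v^-}\psi(x_v/x_{v^-}),\qquad h=4h_0+\tfrac12\|\cdot\|_2^2.$$
A term with $x_{v^-}=0$ is taken to be zero.

\begin{lemma}\label{lem:tree}\normalfont
These data form a geometry of radius $\sqrt{9D/2}$.
\end{lemma}
Proof. We have $0\le\psi(t)\le t$ on $[0,1]$, and $\|x\|_2^2\le\sum_{v\ne o}x_v=D$ on $\X$. So $h$ is continuous and $0\le h\le9D/2$.

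Let $x$ lie in the relative interior of $\X$. Fix a direction $d$ and a branch, and write $x_k,d_k$ for the values at its $k$th node. Put $t_k=x_k/x_{k-1}\in(0,1)$ and $r_k=d_k-t_kd_{k-1}$. Every term of $h_0$ is convex, and $\psi''(t)=1/(1-t)$. Keeping only the terms on the branch, we get
$$\nabla^2h_0(x)[d,d]\ge\sum_{k=1}^D\frac{r_k^2}{x_{k-1}-x_k}\ge\Big(\sum_{k=1}^D|r_k|\Big)^2,$$
because the denominators sum to at most one. Since $|d_k|\le t_k|d_{k-1}|+|r_k|$,
$$|d_{k-1}-d_k|\le(1-t_k)|d_{k-1}|+|r_k|\le|d_{k-1}|-|d_k|+2|r_k|.$$
Summing and using $d_0=0$ gives $\sum_k|d_{k-1}-d_k|\le2\sum_k|r_k|$. Hence $\nabla^2h(x)[d,d]\ge|d|^2+\|d\|_2^2\ge\|d\|^2$. Strong convexity on $\X$ follows by continuity.\hfill$\Box$

\begin{thm}\label{thm:det}\normalfont
For all $G,R>0$ and every integer $T\ge1$, there is a geometry of radius $R$ with the following property. For each deterministic method making at most $T$ calls, there is a strictly feasible problem with $f=0$ and $8(T+1)$ affine constraints, satisfying Assumption \ref{A} for every $L>0$, on which the output $\hat x$ has
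$$\max_ig_i(\hat x)\ge\frac{GR}{12(T+1)}.$$
\end{thm}
Proof. Take the geometry of Lemma \ref{lem:tree} with $D=T+1$. By rescaling the norm, $h$ and the constraints, it suffices to treat $G=2$ and $R=\sqrt{9D/2}$. We shall choose a branch $v_0,\dots,v_D$, linear functionals $\chi_1,\dots,\chi_D$ and vectors $q_1,\dots,q_D\in[-1,1]^{4D}$. With $\chi_0\equiv1$, the $8D$ constraint functions are
\begin{equation}\label{hard}
\pm B_i(x)-\frac1{3\sqrt D},\qquad B(x)=\sum_{k=1}^D(\chi_{k-1}(x)-\chi_k(x))\,q_k.
\end{equation}

Let $x^t,d^t$ be the primal parts of the $t$th query. Let $\lambda^t\in\R^{4D}$ be the difference of the two halves of its multiplier vector. We may assume that exactly $T$ calls are made, and we treat the output as a last query, with $x^D=\hat x$, $d^D=0$ and $\lambda^D=0$. On receiving query $t$, we make two choices.

First, let $\Pi_t$ be the orthogonal projector onto the span of $x^1,d^1,\dots,x^t,d^t$. Its trace is at most $2D$. So some child $v_t$ of $v_{t-1}$ has a coordinate vector with
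$$\|\Pi_te_{v_t}\|_2\le\kappa:=\sqrt{2D/M}.$$
Set $\chi_t(x)=\ip{e_{v_t}-\Pi_te_{v_t}}x$.

Second, intersect $[-1,1]^{4D}$ with the orthogonal complement of $\lambda^1,\dots,\lambda^t$ and $q_1,\dots,q_{t-1}$. Let $q_t$ be a vertex of this polytope. Fewer than $2D$ equations were imposed, so at least $2D$ coordinates of $q_t$ equal $\pm1$.

For every $k\ge t$, these rules give $\chi_k(x^t)=\chi_k(d^t)=0$ and $\ip{\lambda^t}{q_k}=0$. Thus the terms with $k>t$ in (\ref{hard}) do not affect the answer to query $t$. We can therefore answer it at once, consistently with the final problem.

We check Assumption \ref{A}. For every direction $d$,
$$|\ip{\nabla B_i}d|\le|d|+2D\kappa\|d\|_2\le2\|d\|.$$
Let $x^*\in\X$ be the indicator vector of the chosen branch. Then $|\chi_k(x^*)-1|\le\kappa\sqrt D$, so
$$\|B(x^*)\|_\infty\le2D^{3/2}\kappa=\frac{2\sqrt2}{10\sqrt D}<\frac1{3\sqrt D}.$$
Hence $x^*$ is strictly feasible, and $\lambda^*=0$ is a multiplier.

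Finally, $\chi_D(\hat x)=0$, so the numbers $c_k=\chi_{k-1}(\hat x)-\chi_k(\hat x)$ sum to one. The $q_k$ are orthogonal and $\|q_k\|_2^2\ge2D$. Therefore
$$\|B(\hat x)\|_\infty^2\ge\frac1{4D}\sum_kc_k^2\|q_k\|_2^2\ge\frac1{2D}.$$
The violation is at least $(2^{-1/2}-\frac13)/\sqrt D$, which exceeds $GR/(12D)=\sqrt2/(4\sqrt D)$.\hfill$\Box$

\begin{remark}\normalfont
Here $n=\exp(O(T\log T))$, but Theorem \ref{thm:upper} does not involve $n$. On the same geometry and the same class of affine problems, with $L=\eps/R^2$ and $\theta=1/3$, it reaches accuracy $\eps=GR/(24(T+1))$ in $O(T^{2/3}\log^7(T+1))$ calls.
\end{remark}

\subsection{Randomized methods}

For randomized methods we use a Gaussian matrix. The next lemma is a two-sided version of the conditioning argument of Braverman et al. \cite{BHSW}.

\begin{lemma}\label{lem:gauss}\normalfont
Let $A$ be an $n\times n$ standard Gaussian matrix. Suppose that $j<n$ products with $A$ or $A^\top$ are chosen adaptively, possibly using data independent of $A$. One can reveal additional information so that, conditionally on all that is known, there are a standard Gaussian matrix $Z$ of order $n-j$ and a fixed matrix $K$ with $KK^\top\succeq\mathrm{Id}$ such that
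$$\|A^{-1}y\|_2\ge\|Z^{-1}Ky\|_2\qquad\mbox{for all }y\in\R^n.$$
\end{lemma}
Proof. We use induction, starting from $Z=A$ and $K=\mathrm{Id}$. We also maintain that, in known orthonormal bases, $Z$ is a block of $A$ and all other entries are known. The next product then reduces to a product of $Z$ or $Z^\top$ with a known unit vector, which we rotate to $e_1$.

In the first case, reveal $Ze_1$, rotate it to a multiple of $e_1$, and reveal the first row. In the second case, do the same for $Z^\top$. In the new bases $Z$ becomes
$$\begin{pmatrix}\sigma&c^\top\\0&Z'\end{pmatrix}\qquad\mbox{or}\qquad\begin{pmatrix}\sigma&0\\c&Z'\end{pmatrix},$$
with $\sigma\ne0$ almost surely. By rotational invariance, $Z'$ is conditionally standard Gaussian. The lower block of $Z^{-1}(y_1,y')$ is $Z'^{-1}y'$ or $Z'^{-1}(y'-cy_1/\sigma)$, respectively. So $K$ is multiplied on the left by an orthogonal matrix and then by a known matrix of the form $(\ast\ \ \mathrm{Id})$. This preserves $KK^\top\succeq\mathrm{Id}$.\hfill$\Box$

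\begin{thm}\label{thm:rand}\normalfont
There is an absolute constant $c>0$ with the following property. Let $L,G,R>0$, let $T\ge1$ be an integer, and let $\X$ be the Euclidean ball of radius $\sqrt2R$ about the origin in $\R^{20T}$, with $h=\frac12\|\cdot\|_2^2$. For each randomized method making at most $T$ calls, there is a strictly feasible problem with quadratic $f$ and $40T$ affine constraints, satisfying Assumption \ref{A}, on which the output $\hat x\in\X$ has
$$f(\hat x)-f^*\ge\frac{cLR^2}{T^2}\qquad\mbox{and}\qquad\max_ig_i(\hat x)\ge\frac{cGR}{T^{3/2}}$$
with probability at least $8/9$.
\end{thm}
Proof. Let $n=20T$ and $\eta=1/30$. After rescaling the variable, the ball has radius $r=10\sqrt n$. Let $A\in\R^{n\times n}$ and $b\in\R^n$ be independent and standard Gaussian, and set
$$f(x)=\frac L{18n}\|Ax-b\|_2^2,\qquad g_i^\pm(x)=\pm\frac G{3\sqrt n}(Ax-b)_i-\frac{G\eta}{6n}.$$

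For a square standard Gaussian matrix $Z$ and a fixed vector $y$,
\begin{equation}\label{inv}
\|Z^{-1}y\|_2\ \mbox{ has the law of }\ \|y\|_2/|\gamma|,\qquad\gamma\sim\mathcal N(0,1).
\end{equation}
Indeed, we may take $y=e_1$. Then $Z^{-1}y$ is orthogonal to all rows but the first and has inner product one with the first row. Consequently $\mathbb P(\|A^{-1}b\|_2>r)\le0.08$. Also $\mathbb P(\|A\|_{\rm op}>3\sqrt n)\le e^{-n/2}$ by \cite{DS}. So, with probability at least $0.9$, the problem is strictly feasible and satisfies Assumption \ref{A} with $f^*=0$ and $\lambda^*=0$. On other instances, extend the method in any way that keeps at most $T$ calls and an output in $\X$.

Reveal $b$ and the random seed of the method. Each call can be answered with three products with $A$ or $A^\top$. One more product determines whether the event $S=\{\|A\hat x-b\|_2\le\eta\}$ occurs. Apply Lemma \ref{lem:gauss} with $j=3T+1\le n/2$. Let $y$ be a new standard Gaussian vector, and let $S_t=\{\|A^{-1}y\|_2>t\}$. By (\ref{inv}) and Fatou's lemma,
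$$\liminf_{t\to\infty}t\,\mathbb P(S\cap S_t)\ge\sqrt{\frac2\pi}\,\mathbb E[\mathbf 1_S\|Ky\|_2]\ge\frac2\pi\sqrt{\frac n2}\,\mathbb P(S).$$
The last step uses $KK^\top\succeq\mathrm{Id}$ and the fact that a standard Gaussian vector in $\R^k$ has mean length at least $\sqrt{2k/\pi}$.

For the opposite estimate, let $w$ be a unit left singular vector of $A$ for its least singular value. On $S_t$ we have $\|A^\top w\|_2\le\|y\|_2/t$. Hence, on $S\cap S_t$,
$$|\ip wb|\le\eta+r\|y\|_2/t.$$
Since $b$ is independent of $(A,y)$, this inequality has conditional probability at most $\eta+r\|y\|_2/t$. By (\ref{inv}), $\mathbb P(S_t\mid y)\le\|y\|_2/t$. Thus
$$\limsup_{t\to\infty}t\,\mathbb P(S\cap S_t)\le\eta\sqrt n.$$
The two estimates give $\mathbb P(S)\le3\eta=0.1$. So there is an admissible instance on which $S$ has probability at most $1/9$. Outside $S$, we have $f(\hat x)\ge L\eta^2/(18n)$ and $\max_ig_i(\hat x)\ge G\eta/(6n)$. As $R^2=50n$, the theorem follows.\hfill$\Box$

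\medskip
Let $T_{\rm det}$ and $T_{\rm rand}$ be the least numbers of calls that suffice, in every geometry of radius $R$, to find an $\eps$-solution of every problem with $m$ constraints satisfying Assumption \ref{A}. The method may depend on the geometry. A randomized method must succeed with probability at least $2/3$.

\begin{cor}\normalfont
If $m\ge40(1+\sqrt{LR^2/\eps}+GR/\eps)$, then, up to factors polylogarithmic in $m$,
$$1+T_{\rm det}\asymp1+\sqrt{\frac{LR^2}\eps}+\frac{GR}\eps,\qquad
1+T_{\rm rand}\asymp1+\sqrt{\frac{LR^2}\eps}+\Big(\frac{GR}\eps\Big)^{2/3}.$$
\end{cor}
Proof. The upper bounds are Remark \ref{rem:nest} and Theorem \ref{thm:upper} with $\theta=1/3$, for which $\ell$ is at most a constant multiple of $\log m$. For the lower bounds, consider a successful method with a budget of $T\ge1$ calls. If $40T>m$, both bounds follow from the hypothesis on $m$. Otherwise apply Theorem \ref{thm:rand} and, for a deterministic method, Theorem \ref{thm:det}, repeating constraints until there are $m$ of them.\hfill$\Box$

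\section{Conclusions}

We determined, up to logarithmic factors, the oracle complexity of smooth convex optimization with many inequality constraints and a bounded multiplier, in the worst case over Bregman geometries. For deterministic methods, the $1/k$ rate of smoothing cannot be improved. Sampling the constraints gives the rate $k^{-3/2}$ for every strongly convex distance-generating function, and this rate is optimal in the worst case.

These results concern oracle calls only. Algorithm 2 stores past information and solves convex subproblems exactly, and we make no claim about its running time. It remains open which geometries allow the faster rate without randomization, and whether a polynomial separation occurs in dimension polynomial in $1/\eps$.

\begin{thebibliography}{99}
\bibitem{BT} A. Beck, M. Teboulle, Smoothing and first order methods: a unified framework, SIAM J. Optim. 22 (2012), 557--580.
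\bibitem{BN} A. Ben-Tal, A. Nemirovski, Non-Euclidean restricted memory level method for large-scale convex optimization, Math. Program. 102 (2005), 407--456.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, COLT, 2020.
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, COLT, 2021.
\bibitem{DS} K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.
\bibitem{HR} I. Haviv, O. Regev, The restricted isometry property of subsampled Fourier matrices, SODA, 2016.
\bibitem{HGPS} S. Hoda, A. Gilpin, J. Pe\~na, T. Sandholm, Smoothing techniques for computing Nash equilibria of sequential games, Math. Oper. Res. 35 (2010), 494--512.
\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell, Reproducibility in learning, STOC, 2022.
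\bibitem{J} R.C. James, A separable somewhat reflexive Banach space with nonseparable dual, Bull. Amer. Math. Soc. 80 (1974), 738--743.
\bibitem{KOS1} I. Karmarkar, L. O'Carroll, A. Sidford, Solving zero-sum games with fewer matrix-vector products, arXiv:2509.04426.
\bibitem{KOS2} I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347.
\bibitem{KS} G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990.
\bibitem{Lan} G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program. 149 (2015), 1--45.
\bibitem{LLK} C. Lezane, S. Langer, W.M. Koolen, Acceleration for affine-coupling problems, arXiv:2609.36997.
\bibitem{LHLL} J. Liu, N.-J. Huang, X.-J. Long, X.-S. Li, Continuous and discrete-time accelerated methods for an inequality constrained convex optimization problem, arXiv:2411.14828.
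\bibitem{Nem92} A. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153--175.
\bibitem{Nem04} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004), 229--251.
\bibitem{N83} Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983), 372--376.
\bibitem{N05} Y. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005), 127--152.
\bibitem{OX} Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021), 1--35.
\bibitem{PW} M. Pilanci, M.J. Wainwright, Newton sketch: a near linear-time optimization algorithm with linear-quadratic convergence, SIAM J. Optim. 27 (2017), 205--245.
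\bibitem{SBC} W. Su, S. Boyd, E.J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17(153) (2016), 1--43.
\bibitem{WWJ} A. Wibisono, A.C. Wilson, M.I. Jordan, A variational perspective on accelerated methods in optimization, Proc. Natl. Acad. Sci. USA 113 (2016), E7351--E7358.
\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NIPS, 2016.
\bibitem{Z} T. Zhang, Covering number bounds of certain regularized linear function classes, J. Mach. Learn. Res. 2 (2002), 527--550.
\bibitem{ZL} Z. Zhang, G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization, arXiv:2210.05807.
\end{thebibliography}
\end{document}
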